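# A Direct Proof of Compositional Abstraction for Weakly Interconnected δ-ISS Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mallik, Schmuck, Soudjani and Majumdar gave conditions under which the components of a continuous-time network can be abstracted separately, so that every composition of the abstractions is disturbance bisimilar to the corresponding sampled subnetwork. We give a direct proof of this result, with no auxiliary lemmas. It applies to finite networks on invariant state sets. We assume that each component has an incremental Lyapunov function with a modulus of continuity, that components which influence others have bounded speed, and that a small-gain condition holds.

One scalar estimate proves both directions of the bisimulation for all subnetworks. Its constraints on the quantization parameters are solvable exactly when one inequality holds on each edge, and the small-gain condition gives these inequalities in one line. The proof needs neither differentiable gains nor any dependence on the number of neighbors.

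We also recover the original quantization bound, after correcting the range of one hypothesis and an index in another. Counterexamples show that neither correction can be omitted.

## I. Introduction

An incrementally stable control system can be replaced, up to a prescribed error, by a symbolic model whose states lie on a grid [2]. The size of the grid is exponential in the dimension, so for a network one would like to abstract each component separately. In continuous time this introduces an additional error. An abstract component holds the states of its neighbors fixed for a whole sampling period, while the true neighbors keep moving.

Mallik et al. [1] introduced *disturbance bisimulation* for this setting. Their main theorem [1, Thm. 3 and Cor. 2] concerns weakly interconnected, incrementally input-to-state stable (δ-ISS) components. It states that, under a small-gain condition, the local parameters can be chosen so that every sampled subnetwork is disturbance bisimilar to the composition of its local abstractions.

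The proof in [1] passes through a composition theorem for metric systems, a differential estimate for the disturbance gain, an abstraction theorem for one system, and two lemmas that transfer its hypotheses to networks. It ends with an argument that sums the gains and rescales them by the number of neighbors.

In this paper we check the relation on the subnetwork directly. Three observations make the check short.

1. Inputs can be matched by a symmetric rule that ignores the state, so the two directions of the bisimulation become one invariance statement.
2. A neighbor that starts within $\varepsilon_j$ of its abstract state and has speed at most $M$ stays within $\varepsilon_j+M\tau$ of it for time $\tau$. It does not matter whether this neighbor belongs to the subnetwork.
3. In the infinity norm only the worst neighbor matters, so gains never have to be added.

### Outline and Contributions

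Sec. II and Sec. III give the definitions. Sec. IV-A contains the theorem and its entire proof. Sec. IV-B translates the theorem into the formulation of [1], with the same relation, precisions and quantization bound. Sec. V gives examples. We do not revisit the application to controller synthesis in [1, Sec. VII].

Two hypotheses of [1] have to be corrected. Throughout, we refer to its arXiv text.

- The derivative of the disturbance gain is bounded there only up to the *initial* mismatch of the disturbances. The quantization bound needs it over the mismatch reached during the period. With the printed range, [1, Thm. 2] is false (Example 2).
- The small-gain condition compares a component's disturbance gain with that component's own comparison function. It should use the function of the neighbor (Example 3). The two versions agree when all components share one function, as in the linear case of [1].

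These corrections exclude no network covered by the printed statements. Those statements take every state space to be Euclidean, and we show that their hypotheses then force the network to have no edges (Prop. 1). We therefore allow arbitrary invariant state sets, which include both Euclidean spaces and the compact sets needed for finite abstractions.

### Related Work

The analytic step of our proof is classical. Relating states by a sublevel set of an incremental Lyapunov function, and letting its decay absorb the rounding error, is the method of Girard, Pola and Tabuada [2], also used in [1]. In their paper on stochastic systems, Mallik et al. [3, Assump. 5 and Thm. 4.2] put the inter-sampling drift inside the argument of the gain, as we do.

Tazaki and Imura [4] constructed compositional bisimilar abstractions of discrete-time linear systems. For discrete-time nonlinear systems, Pola et al. [5] build a Lyapunov function for each strongly connected component, following Dashkovskiy et al. [6]. Our indexing of the comparison functions is the one in the proof of [5, Thm. 3.3]. Swikir and Zamani [7] treat more general nonlinear gains in max form, using the existence theorem for Ω-paths.

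The closest argument is that of Liu et al. [8, Thms. 6 and 10, Sec. 4]. They combine local invariant sublevel sets with a max-type gain condition, and choose parameters along the strongly connected components. The results of [4], [5], [7], [8] are in discrete time, where there is no inter-sampling drift.

Our contribution is to reduce the continuous-time theorem to one estimate and an exact edge condition, and to supply the corrections above. We use no composition theorem, network Lyapunov function, graph decomposition or external small-gain theorem.

## II. Networks of Control Systems

### A. Preliminaries

All norms are infinity norms. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. An empty product of sets is a point, and an empty maximum is $0$.

Let $I$ be a finite set. Each $i\in I$ has a set of neighbors $\mathcal N(i)\subseteq I\setminus\{i\}$, and we call $(j,i)$ an *edge* if $j\in\mathcal N(i)$. For nonempty $J\subseteq I$, put $\mathcal N(J)=\bigcup_{i\in J}\mathcal N(i)\setminus J$. Given a family $(x_j)$, we write $x_{\mathcal N(i)}=(x_j)_{j\in\mathcal N(i)}$.

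Component $i$ has a state set $X_i\subseteq\mathbb R^{n_i}$, an input set $U_i\subseteq\mathbb R^{m_i}$, the disturbance set $W_i=\prod_{j\in\mathcal N(i)}X_j$, and a continuous vector field $f_i:X_i\times U_i\times W_i\to\mathbb R^{n_i}$.

As in [1], we take the initial value problems below to have solutions in the state sets on every interval $[0,\tau]$. For $X_i\neq\mathbb R^{n_i}$ this is an invariance requirement. In Thm. 1 it only ensures that transitions exist. Uniqueness of solutions is not needed.

### B. Lyapunov Functions and Speed Bounds

The first assumption is [1, Def. 2 and (9)].

**Assumption 1.** For each $i$ there are a $C^1$ function $V_i$ on a neighborhood of $X_i\times X_i$, a constant $\lambda_i>0$, and $\mathcal K_\infty$ functions $\underline\alpha_i,\overline\alpha_i,\sigma_{u,i},\sigma_{d,i},\gamma_i$ such that, for all $x,x',x''\in X_i$, $u,u'\in U_i$ and $w,w'\in W_i$,

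$$\underline\alpha_i(\|x-x'\|)\le V_i(x,x')\le\overline\alpha_i(\|x-x'\|),\tag{1}$$

$$\frac{\partial V_i}{\partial x}f_i(x,u,w)+\frac{\partial V_i}{\partial x'}f_i(x',u',w')\le-\lambda_iV_i(x,x')+\sigma_{u,i}(\|u-u'\|)+\sigma_{d,i}(\|w-w'\|),\tag{2}$$

$$V_i(x',x)-V_i(x'',x)\le\gamma_i(\|x'-x''\|).\tag{3}$$

The second assumption follows from weak interconnection in the sense of [1], as we check in Sec. IV-B. It holds automatically when the state and input sets are compact.

**Assumption 2.** For each $i$ there is a constant $M_i\ge0$ such that $\|f_j\|\le M_i$ on the domain of $f_j$, for all $j\in\mathcal N(i)$.

## III. Symbolic Models and Disturbance Bisimulation

Fix a sampling period $\tau>0$ and quantization parameters $\eta_i,\omega_i>0$. Choose grids $\hat X_i\subseteq X_i$ and $\hat U_i\subseteq U_i$ such that every point of $X_i$ is within $\eta_i$ of a point of $\hat X_i$, and every point of $U_i$ is within $\omega_i$ of a point of $\hat U_i$. For Euclidean spaces, the lattices $2\eta_i\mathbb Z^{n_i}$ and $2\omega_i\mathbb Z^{m_i}$ of [1] qualify. For bounded sets the grids can be finite.

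**Definition 1.** The *sampled subnetwork* $S_J$ has states in $\prod_{i\in J}X_i$ and inputs in $\prod_{i\in J}U_i$. A disturbance is a family of curves $\xi_j:[0,\tau]\to X_j$, $j\in\mathcal N(J)$, such that $\xi_j$ is $M_i$-Lipschitz for each edge $(j,i)$ with $i\in J$. Given a disturbance and an input $u$, a state $x'$ is a successor of $x$ if there are curves $\xi_i$ with

$$\dot\xi_i=f_i(\xi_i,u_i,\xi_{\mathcal N(i)}),\qquad \xi_i(0)=x_i,\qquad \xi_i(\tau)=x_i'\qquad(i\in J).$$

By Assump. 2, all trajectories of the components outside $J$ are allowed as disturbances. For the same reason, in any transition $\xi_j$ is $M_i$-Lipschitz for *every* edge $(j,i)$ with $i\in J$.

**Definition 2.** The *abstract subnetwork* $\hat S_J$ has states in $\prod_{i\in J}\hat X_i$ and inputs in $\prod_{i\in J}\hat U_i$. A disturbance is a family of constants $\hat x_j\in\hat X_j$, $j\in\mathcal N(J)$. Given a disturbance and an input $\hat u$, a state $\hat x'$ is a successor of $\hat x$ if there are curves $\zeta_i$ with

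$$\dot\zeta_i=f_i(\zeta_i,\hat u_i,\hat x_{\mathcal N(i)}),\qquad \zeta_i(0)=\hat x_i,\qquad\|\hat x_i'-\zeta_i(\tau)\|\le\eta_i\qquad(i\in J).$$

These are the compositions, in the sense of [1], of the local systems $S_{\{i\}}$ and $\hat S_{\{i\}}$, $i\in J$. Note that the equations in Def. 2 are decoupled.

Given $\tilde\varepsilon=(\tilde\varepsilon_j)_{j\in\mathcal N(J)}$, call disturbances of $S_J$ and $\hat S_J$ *close* if $\|\xi_j(0)-\hat x_j\|\le\tilde\varepsilon_j$ for all $j\in\mathcal N(J)$. Let $R$ be a relation between the two state sets. We say that inputs $u,\hat u$ *preserve $R$ at* $(x,\hat x)$ if, for all close disturbances, every successor of $x$ under $u$ is related to every successor of $\hat x$ under $\hat u$.

**Definition 3** ([1, Def. 1])**.** The relation $R$ is a *disturbance bisimulation with parameters* $(\varepsilon,\tilde\varepsilon)$ if the following hold at each $(x,\hat x)\in R$:

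- (a) $\|x-\hat x\|\le\varepsilon$;
- (b) for every $u$ there is a $\hat u$ such that $u,\hat u$ preserve $R$;
- (c) for every $\hat u$ there is a $u$ such that $u,\hat u$ preserve $R$.

For $J=I$ there are no disturbances, and $R$ is then an ordinary $\varepsilon$-approximate bisimulation.

## IV. Compositional Abstraction

### A. Simultaneous Approximation of All Subnetworks

Given precisions $\varepsilon_i>0$, put

$$r_i=\max_{j\in\mathcal N(i)}\varepsilon_j,\qquad a_i=\underline\alpha_i(\varepsilon_i),\qquad b_i=\frac{\sigma_{u,i}(\omega_i)+\sigma_{d,i}(r_i+M_i\tau)}{\lambda_i}.\tag{4}$$

Intuitively, $a_i$ is the level of $V_i$ that we want to maintain, and the dynamics push $V_i$ down toward $b_i$. We ask that one period of decay absorb one rounding error, and that the grid be fine enough to approximate initial states:

$$\gamma_i(\eta_i)\le(1-e^{-\lambda_i\tau})(a_i-b_i),\qquad\overline\alpha_i(\eta_i)\le a_i.\tag{5}$$

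**Theorem 1.** *Consider a network as in Sec. II that satisfies Assumps. 1 and 2.*

*(i) Let $J\subseteq I$ be nonempty. If (5) holds for all $i\in J$, then*

$$R_J=\{(x,\hat x)\mid V_i(\hat x_i,x_i)\le a_i\text{ for all }i\in J\}$$

*is a disturbance bisimulation between $S_J$ and $\hat S_J$ with parameters $\varepsilon=\max_{i\in J}\varepsilon_i$ and $\tilde\varepsilon=(\varepsilon_j)_{j\in\mathcal N(J)}$. Every state of either system is related to a state of the other.*

*(ii) Given the precisions, there are positive $\tau,\eta_i,\omega_i$ satisfying (5) for all $i\in I$ if and only if*

$$\sigma_{d,i}(\varepsilon_j)<\lambda_i\underline\alpha_i(\varepsilon_i)\qquad\text{for every edge }(j,i).\tag{6}$$

*(iii) Suppose there are $\vartheta_i\in\mathcal K_\infty$ and positive constants $c_i,c_{ij},s_i$ such that, for every edge $(j,i)$,*

$$\underline\alpha_i\ge c_i\vartheta_i,\qquad\sigma_{d,i}\le c_{ij}\vartheta_j,\qquad c_{ij}s_j<\lambda_ic_is_i.\tag{7}$$

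*Then (6) has solutions with $\max_i\varepsilon_i$ arbitrarily small. Hence, for any desired accuracy, one choice of local abstractions gives the conclusion of (i) for all $J$.*

*Proof.* (i) Let $(x,\hat x)\in R_J$. By (1), $\|x_i-\hat x_i\|\le\varepsilon_i$ for $i\in J$, which gives (a). Call $u,\hat u$ *matched* if $\|u_i-\hat u_i\|\le\omega_i$ for all $i\in J$. Every input of either system has a match in the other. So (b) and (c) both follow if matched inputs preserve $R_J$.

Take matched inputs, close disturbances, and successors $x',\hat x'$, with curves as in Defs. 1 and 2. Fix $i\in J$. Each $j\in\mathcal N(i)$ satisfies $\|\xi_j(0)-\hat x_j\|\le\varepsilon_j$, by the previous paragraph if $j\in J$ and by closeness otherwise. Since $\xi_j$ is $M_i$-Lipschitz,

$$\|\xi_{\mathcal N(i)}(t)-\hat x_{\mathcal N(i)}\|\le r_i+M_i\tau\qquad(0\le t\le\tau).\tag{8}$$

By (2), the function $v(t)=V_i(\zeta_i(t),\xi_i(t))-b_i$ therefore satisfies $\dot v\le-\lambda_iv$, so $e^{\lambda_it}v(t)$ is nonincreasing. Now (3) and (5) give

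$$\begin{aligned}V_i(\hat x_i',x_i')&\le b_i+v(\tau)+\gamma_i(\eta_i)\\&\le b_i+e^{-\lambda_i\tau}(a_i-b_i)+(1-e^{-\lambda_i\tau})(a_i-b_i)=a_i.\end{aligned}$$

Thus $(x',\hat x')\in R_J$. Finally, by (1) and $\overline\alpha_i(\eta_i)\le a_i$, the relation contains every pair with $\|x_i-\hat x_i\|\le\eta_i$ for all $i\in J$. Every state occurs in such a pair.

(ii) For fixed $\tau$ and $\omega_i$, condition (5) has a solution $\eta_i>0$ exactly when $b_i<a_i$. As $\tau$ and $\omega_i$ decrease to $0$, the level $b_i$ decreases to $\sigma_{d,i}(r_i)/\lambda_i$. Since $I$ is finite, the inequalities $b_i<a_i$ can be met together exactly when $\sigma_{d,i}(r_i)<\lambda_ia_i$ for all $i$. This is (6).

(iii) For $\kappa>0$ put $\varepsilon_i=\vartheta_i^{-1}(\kappa s_i)$, which tends to $0$ with $\kappa$. On every edge,

$$\sigma_{d,i}(\varepsilon_j)\le\kappa c_{ij}s_j<\kappa\lambda_ic_is_i\le\lambda_i\underline\alpha_i(\varepsilon_i).\qquad\blacksquare$$

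**Remark 1.** In $R_J$ the abstract state occupies the argument of $V_i$ that (3) controls. This is the order used in the computation [1, (18)], although the relation [1, (17)] lists the arguments the other way round. For symmetric $V_i$ there is no difference.

### B. Recovering the Original Formulation

We now compare Thm. 1 with the three conditions used in [1].

First, a network is *weakly interconnected* [1, Assump. 3] if there are constants $\psi_i>0$ such that

$$\sigma_{d,i}'(z)\,\|f_j\|\le\psi_i\qquad\text{for every edge }(j,i)\text{ and all }z\in[0,r_i],\tag{9}$$

everywhere on the domain of $f_j$. If $i$ has a neighbor, then $\sigma_{d,i}(r_i)>0$, so $\sigma_{d,i}'(z)>0$ for some $z\in(0,r_i)$. Hence (9) implies Assump. 2. With the least possible $M_i$, it says that $M_i\sigma_{d,i}'\le\psi_i$ on $[0,r_i]$.

Second, the quantization bound [1, (21)] is (5) with $b_i$ replaced by

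$$b_i^\psi=\frac{\sigma_{u,i}(\omega_i)+\sigma_{d,i}(r_i)+\psi_i\tau}{\lambda_i}.\tag{10}$$

We call this version $(5_\psi)$.

Third, with $d_i=\max\{1,|\mathcal N(i)|\}$, the small-gain condition of [1, Thm. 3] asks for $\vartheta_i\in\mathcal K_\infty$ and positive $c_{i,\alpha},c_{i,\sigma},s_i$ such that

$$\underline\alpha_i(r/d_i)\ge c_{i,\alpha}\vartheta_i(r)\ \ (r\ge0),\qquad c_{i,\sigma}\sum_{j\in\mathcal N(i)}s_j<\lambda_ic_{i,\alpha}s_i,\tag{11}$$

together with $\sigma_{d,i}\le c_{i,\sigma}\vartheta_i$ whenever $\mathcal N(i)\ne\emptyset$.

The following corollary is [1, Thm. 3 and Cors. 1–3] with the two corrections announced in Sec. I.

**Corollary 1.** *Let Assumps. 1 and 2 hold, and let $\psi_i>0$.*

*(a) Suppose that, for all $i\in J$, condition $(5_\psi)$ holds and $\sigma_{d,i}$ is differentiable on $(r_i,r_i+M_i\tau)$ with $M_i\sigma_{d,i}'\le\psi_i$ there. Then the conclusion of Thm. 1(i) holds.*

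*(b) Suppose that (11) holds for all $i$, and that $\sigma_{d,i}\le c_{i,\sigma}\vartheta_j$ for every edge $(j,i)$. Then there are parameters, with arbitrarily small precisions, that satisfy $(5_\psi)$ for all $i$ and give the conclusion of Thm. 1(i) for all $J$. Here the $\psi_i$ may depend on the precisions, and no derivative bound is needed.*

*Proof.* (a) The mean value theorem gives $b_i\le b_i^\psi$, so $(5_\psi)$ implies (5).

(b) We have $\underline\alpha_i(r)\ge\underline\alpha_i(r/d_i)$, and the sum in (11) dominates each of its terms. So (7) holds with $c_i=c_{i,\alpha}$ and $c_{ij}=c_{i,\sigma}$. The levels $b_i$ and $b_i^\psi$ have the same limit as $\tau,\omega_i\to0$. The choice in Thm. 1(ii) can therefore be made to satisfy both (5) and $(5_\psi)$. $\blacksquare$

**Remark 2.** The proof of Thm. 1(i) also yields the two intermediate theorems of [1], although we did not need them.

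For $J=\{i\}$ the proof does not use the dynamics of the neighbors. It therefore applies to a single system, on $\mathbb R^n$ or otherwise, with $M$-Lipschitz disturbances and initial mismatch at most $r=\|\tilde\varepsilon\|\ge0$. As in Cor. 1(a), this gives [1, Thm. 2] with the corrected range. Moreover, (8) serves only to bound the term $\sigma_{d,i}$ in (2). Whenever the estimate [1, (15)], on which the original proof rests, is valid, it can be used instead, and our proof runs unchanged with $b_i^\psi$.

For arbitrary metric systems [1, Thm. 1], take local disturbance bisimulations with $\tilde\varepsilon_i=(\varepsilon_j)_{j\in\mathcal N(i)}$. Their product satisfies (a). At a related pair, answer an input of either system componentwise. By the sentence preceding (8), every component starts with close disturbances, so the successors are related componentwise.

It remains to consider the case $X_i=\mathbb R^{n_i}$, in which the network results of [1] are printed.

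**Proposition 1.** *If Assump. 1 holds and $X_j=\mathbb R^{n_j}$ with $n_j\ge1$, then $f_j$ is unbounded.*

*Proof.* Fix constant $u,w$, and choose $T>0$ with $e^{-\lambda_jT}\overline\alpha_j(1)\le\underline\alpha_j(1/2)$. By (1) and (2), solutions that start at distance $1$ are within $1/2$ of each other at time $T$. By subdividing a segment, solutions that start at distance $k\in\mathbb N$ are within $k/2$ at time $T$. If $\|f_j\|\le M$, they are also at least $k-2MT$ apart, which is impossible for $k>4MT$. $\blacksquare$

On Euclidean state spaces, (9) thus forces the network to have no edges. One can then take $M_i=0$, and both corrected hypotheses in Cor. 1 hold vacuously. With the convention of Remark 1, the printed network results are therefore special cases of Cor. 1.

## V. Examples

The first example shows that Thm. 1 applies to coupled networks of any degree.

**Example 1.** Take any finite graph in which every component has at least two neighbors. Let $X_i=U_i=[-1,1]$ and

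$$f_i(x,u,w)=-x+\tfrac12(u+\bar w),$$

where $\bar w$ is the mean of the entries of $w$. The state sets are invariant, and we can take $M_i=2$. The function $V_i=(x-x')^2$ satisfies Assump. 1 with

$$\lambda_i=1,\qquad\underline\alpha_i(r)=\overline\alpha_i(r)=r^2,\qquad\sigma_{u,i}(r)=\sigma_{d,i}(r)=r^2/2,\qquad\gamma_i(r)=4r.$$

For any common precision $\varepsilon\in(0,1]$, condition (5) holds with

$$\omega_i=\varepsilon/4,\qquad\tau=\varepsilon/8,\qquad\eta_i=\tfrac3{64}(1-e^{-\varepsilon/8})\varepsilon^2.$$

The small-gain condition of [1] fails for these Lyapunov data. It forces $c_{i,\sigma}/c_{i,\alpha}\ge d_i^2/2\ge2$, while (11) requires $c_{i,\sigma}/c_{i,\alpha}<1/d_i$ at an index where $s_i$ is least.

The other two examples show why the corrections are needed.

**Example 2** (range of the derivative bound)**.** Let $X=U=W=\mathbb R$ and $f(x,u,w)=-x+w$. Write $y=x-x'$, $h=\sqrt{1+y^2}$ and $p=y/h$, and put $V=h-1$. Since $1/h=\sqrt{1-p^2}\le1-p^2/2$,

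$$\dot V=-(h-1/h)+p(w-w')\le-V-\tfrac12p^2+p(w-w')\le-V+\tfrac12(w-w')^2.$$

So (1)–(3) hold with $\lambda=1$, $\underline\alpha(r)=\overline\alpha(r)=\sqrt{1+r^2}-1$, $\sigma_u(r)=\gamma(r)=r$ and $\sigma_d(r)=r^2/2$.

Allow the smooth disturbances $\nu$ with $|\dot\nu|\le100$. Let $\tilde\varepsilon=10^{-3}$, with disturbance grid $2\tilde\varepsilon\mathbb Z$. Then $\sigma_d'(z)|\dot\nu|\le\psi=0.1$ on $[0,\tilde\varepsilon]$, as [1, Assump. 2] requires. Take $\tau=1$, $\varepsilon=\sqrt3$ and $\eta=\omega=0.1$. Then $a=1$ and $b^\psi<0.21$, so $(5_\psi)$ holds, and all hypotheses of [1, Thm. 2] are met.

Start at the related pair $(0,0)$ with the close disturbances $\nu(t)=100t$ and $\hat\nu=0$. Whatever the inputs, the abstract successor is $0$ and the sampled successor is $100/e>\varepsilon$. The conclusion of [1, Thm. 2] therefore fails.

**Example 3** (index of the comparison function)**.** On the invariant sets $X_1=X_2=[-1,1]$, with $U_1=U_2=\{0\}$, consider

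$$\dot x_1=-x_1+\sin(3x_2),\qquad\dot x_2=-x_2+x_1/2.$$

Take $V_1=(x-x')^2$ and $V_2=(x-x')^4$. The inequalities $2yz\le y^2+z^2$ and $4y^3z\le3y^4+z^4$ give (1) and (2) with $\lambda_1=\lambda_2=1$, $\overline\alpha_i=\underline\alpha_i$ and

$$\underline\alpha_1(r)=r^2,\qquad\sigma_{d,1}(r)=9r^2,\qquad\underline\alpha_2(r)=r^4,\qquad\sigma_{d,2}(r)=r^4/16.$$

Conditions (3) and (9) hold by compactness. The printed small-gain condition holds with $\vartheta_i=\underline\alpha_i$, $c_{i,\alpha}=1$, $c_{1,\sigma}=9$, $c_{2,\sigma}=1/16$ and $s=(10,1)$.

However, $(5_\psi)$ with $\eta_i>0$ implies (6), which here reads $3\varepsilon_2<\varepsilon_1<2\varepsilon_2$. No admissible parameters exist. With the printed index, [1, Thm. 3] thus fails on compact invariant state sets.

## VI. Conclusion

Under Assumps. 1 and 2, compositional abstraction of a finite continuous-time network follows from one invariance estimate for a product of Lyapunov sublevel sets. The edge inequalities (6) characterize when the parameter constraints of this estimate can be met. The small-gain condition of [1], with its index corrected, supplies an explicit solution of these inequalities.
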